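# A Short Convergence Proof for Gauss-Newton Structure Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Martínez, Martínez and Yano align rigid or flexible molecules by applying a Gauss-Newton method to a minimum of sums of squares. Their main theorem says that the gradients computed by the method tend to zero. Here this theorem is proved by expanding one square. The expansion bounds the merit function for steps of every length, so the proof needs no bounded iterates, no subsequences and no distinction of cases for the stepsize. The same computation shows that the line search ends, that the squared gradient norms are summable and that a tolerance $\varepsilon>0$ is reached in $O(\varepsilon^{-2})$ iterations. Internal rotations and both original stepsize rules are covered. As in the original proof, each new iterate must retain the decrease guaranteed by the line search. An example shows that this requirement cannot be omitted.

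**Key words:** Structural alignment, Gauss-Newton method, Low Order-Value Optimization, Global convergence.

## 1 Introduction

Two molecules may be compared by moving one of them until many of its atoms lie near atoms of the other. The pairs of neighboring atoms change during the movement, and this makes the natural merit function $f$ nonsmooth. It is, however, the minimum of finitely many smooth sums of squares $f_i$, one for each correspondence between atoms.

Algorithm GN of Andreani, Martínez, Martínez and Yano [1] selects a function $f_{i(x^k)}$ that attains this minimum at the current point $x^k$, computes a safeguarded Gauss-Newton direction for it, and backtracks. The main result of [1], Theorem 5, states that every infinite run satisfies

$$\lim_{k\to\infty}\|\nabla f_{i(x^k)}(x^k)\|=0. \tag{1}$$

It is understood that $x^{k+1}$ retains the decrease guaranteed by the line search (see Remark 1). The purpose of this note is to give a simpler proof of (1), with no further assumptions.

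### 1.1 Earlier Convergence Proofs

The proof in [1] consists of four theorems:

1. A limit argument shows that the line search ends (Theorem 2).
2. The iterates are confined to a compact set (Theorem 3).
3. A Taylor estimate near that set, for steps of length at most one, bounds the stepsize below by the minimum of three quantities (Theorem 4).
4. A second use of compactness bounds the Gauss-Newton matrices, and the three quantities are converted into decreases of $f$ (Theorem 5).

Related theories exist for general Low Order-Value problems [2], for a Levenberg-Marquardt method applied to them [5], and for upper-$C^2$ functions [3, 7], a class that contains $f$. Their global convergence results concern limit points or assume boundedness. A proof of (1) along those lines still requires the second stage above, followed by a local analysis.

### 1.2 The Present Approach

The gradients $\nabla f_i$ need not be globally Lipschitz (Section 4.2), which makes it natural to work on a compact set. The *residuals* behave better. Each moved atom is a translation vector plus a trigonometric polynomial in the angles, so one constant bounds the first and second derivatives of all residuals on the whole space. Expanding the squared residual then gives a quadratic upper bound at $x^k$ that holds for every step.

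This bound produces a length $\ell$, proportional to the gradient norm, with two properties: every trial step of length at most $\ell$ is acceptable, and the first trial step is longer than $\ell$. Hence the accepted step is longer than $\ell/2$, and (1) follows. The first two stages above are not needed, and the last two reduce to this observation.

The tools are known. The representation of $f$ as a minimum is Theorem 1 of [1], and we reprove it. Backtracking and the summation of decreases are classical [4], [9, Chapter 3]. The same expansion of a squared residual is used, for example, by Du, Zhai, Póczos and Singh [6]. The closest estimates are those of Marumo, Okuno and Takeda [8]. For a single smooth least-squares function and a different algorithm, they use a constant of the same form as our $L$ and obtain an $O(\varepsilon^{-2})$ bound without bounded iterates. The contribution here is to note that alignment residuals allow such an estimate with no localization, uniformly over all correspondences, and to reduce the convergence theory of [1] to it. No result of these papers is used in the proofs.

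Section 2 describes the model and bounds the residuals. Section 3 contains the algorithm and the proof of (1). Three small examples are given in Section 4 and conclusions in Section 5.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the matrix norm induced by it.

## 2 Mathematical Formulation

The structures are $A=(A_1,\dots,A_{n_A})$ and $B=(B_1,\dots,B_{n_B})$, with atoms in $\mathbb R^3$. Structure $A$ has $n_{ax}\ge0$ internal axes, each determined by two distinct consecutive atoms $A_p,A_{p+1}$.

Let $n=6+n_{ax}$. A point $x=(\alpha,a)\in\mathbb R^{3+n_{ax}}\times\mathbb R^3=\mathbb R^n$ defines a movement $T$ in three stages:

1. All atoms of $A$ are rotated about the three coordinate axes in turn, by $\alpha_1,\alpha_2,\alpha_3$.
2. For each internal axis $(p,p+1)$ in turn, atoms $p+2,\dots,n_A$ are rotated by the corresponding angle about the line through the current positions of atoms $p$ and $p+1$.
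3. All atoms are translated by $a$.

Fix $1\le n_{guess}\le\min\{n_A,n_B\}$. The merit function $f(x)$ is the sum of the $n_{guess}$ smallest of the numbers

$$\min_{l}\|T(A_j)-B_l\|^2,\qquad j=1,\dots,n_A.$$

Let $\Phi_1,\dots,\Phi_m$ be all the maps, injective or not, from an $n_{guess}$-element subset of $\{1,\dots,n_A\}$ into $\{1,\dots,n_B\}$. Let $F_i(x)$ be the vector with blocks $T(A_j)-B_{\Phi_i(j)}$, where $j$ runs over the domain of $\Phi_i$. Write $J_i$ for the Jacobian of $F_i$ and put $f_i=\|F_i\|^2$, so that $\nabla f_i=2J_i^TF_i$.

For a given domain, the sum of squares is least when each atom is sent to a nearest atom of $B$. The best domain consists of the $n_{guess}$ atoms closest to $B$. Therefore

$$f(x)=\min_i f_i(x). \tag{2}$$

**Theorem 1.** *There exists $K\ge1$, depending only on $A$ and its axes, such that for all $i$ and all $x,s\in\mathbb R^n$ the increment $u=F_i(x+s)-F_i(x)$ satisfies*

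$$\|J_i(x)\|\le K,\qquad \|u\|\le K\|s\|,\qquad \|u-J_i(x)s\|\le\tfrac K2\|s\|^2. \tag{3}$$

*Proof.* The internal rotation with axis $(p,p+1)$ fixes atoms $1,\dots,p+1$ and acts rigidly on atoms $p+1,\dots,n_A$. So distances between consecutive atoms never change, and the unit vector $w$ of an internal axis is a constant multiple of the difference of two current positions. By Rodrigues' formula, the rotation by $\beta$ about the line through $q$ with unit direction $w$ is

$$q+v\ \longmapsto\ q+v\cos\beta+(w\times v)\sin\beta+(1-\cos\beta)(w^Tv)w .$$

By induction on the rotations, $T(A_j)=a+P_j(\alpha)$, where the coordinates of $P_j$ are polynomials in the sines and cosines of the angles.

Thus the map $x\mapsto(T(A_1),\dots,T(A_{n_A}))$ has bounded first and second derivatives on $\mathbb R^n$, and Taylor's formula gives (3) for this map. Each $F_i$ is obtained from it by deleting blocks and subtracting a constant, and both operations preserve (3). □

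## 3 Gauss-Newton-like Algorithm

We now state the method of [1].

**Algorithm GN**

The data are $x^0\in\mathbb R^n$, $\gamma\in(0,1/2)$, $\theta\in(0,1)$, $t_{inic}\ge1$ and $\varepsilon\ge0$. For $k=0,1,2,\dots$:

**Step 1.** Choose any $i=i(x^k)$ with $f_i(x^k)=f(x^k)$. Put $g^k=\nabla f_i(x^k)$, and stop if $\|g^k\|_\infty\le\varepsilon$.

**Step 2.** Find $\tau\in[0,1]$ and $d^k$ such that

$$\big[(1-\tau)J_i(x^k)^TJ_i(x^k)+\tau I\big]d^k=-\tfrac12 g^k \tag{4}$$

and

$$(g^k)^Td^k\le-\theta\|g^k\|\|d^k\|. \tag{5}$$

**Step 3.** Let $s^k$ be the first of the trial steps $s=2^{-r}t_{inic}\,d^k$, $r=0,1,2,\dots$, that passes the chosen test:

*Rule a:* $\ f(x^k+s)\le f(x^k)+\gamma (g^k)^Ts$.

*Rule b:* $\ f_i(x^k+s)\le f(x^k)+\gamma (g^k)^Ts$.

**Step 4.** Choose any $x^{k+1}$ such that

$$f(x^{k+1})\le f(x^k)-\gamma\theta\|g^k\|\|s^k\|. \tag{6}$$

Step 2 can always be carried out. As $\tau\to1$, the solution of (4) tends to $-g^k/2\neq0$, so (5) holds for all $\tau$ near $1$. In particular, the schedule $\tau=1-0.995^r$, $r=0,1,2,\dots$, of [1] succeeds. In Step 4, the point $x^k+s^k$ is admissible under either rule, by (2) and (5). The angles may be reduced modulo $2\pi$, as in [1], since this does not change $f$.

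**Remark 1.** Condition (6) is exactly the inequality from which the proof of [1, Theorem 5] starts, so every run to which that proof applies is covered here. The update condition printed in [1] is

$$f(x^{k+1})\le f_i(x^k+s^k). \tag{7}$$

Under Rule b, (7) implies (6). This includes the variant in which $x^{k+1}$ is a global minimizer of $f_i$. Under Rule a, Remark 1 of [1] takes $f(x^{k+1})=f(x^k+s^k)$, which also implies (6). Rule a combined with (7) alone does not force any decrease, and under that reading (1) is false (Section 4.1).

**Theorem 2.** *Let $L=K^2+K\sqrt{f(x^0)}$. If Algorithm GN does not stop at $x^k$, then Step 3 ends and*

$$f(x^k)-f(x^{k+1})\ge\frac{\gamma\theta^2}{4L}\,\|g^k\|^2. \tag{8}$$

*Consequently, every infinite run satisfies $\sum_k\|g^k\|^2\le 4Lf(x^0)/(\gamma\theta^2)$, and (1) holds.*

*Proof.* Write $x,g,d$ for $x^k,g^k,d^k$, and $F,J$ for $F_i(x),J_i(x)$. By (6) at the earlier iterations, $\|F\|^2=f(x)\le f(x^0)$. Given any $s\in\mathbb R^n$, put $u=F_i(x+s)-F$. Expanding $\|F+u\|^2$ and using $g=2J^TF$ and (3), we get

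$$f_i(x+s)=f(x)+g^Ts+2F^T(u-Js)+\|u\|^2\le f(x)+g^Ts+L\|s\|^2. \tag{9}$$

Let $\ell=\theta\|g\|/(2L)>0$. If $s$ is a trial step with $\|s\|\le\ell$, then $L\|s\|^2\le\frac\theta2\|g\|\|s\|\le-\frac12g^Ts$, by (5). So, by (2) and (9),

$$f(x+s)\le f_i(x+s)\le f(x)+\tfrac12g^Ts\le f(x)+\gamma g^Ts,$$

and $s$ passes both tests.

The matrix in (4) has norm at most $K^2\le L$. Hence the first trial step has length $t_{inic}\|d\|\ge\|g\|/(2L)>\ell$. Successive halving leads to a trial step with length in $(\ell/2,\ell]$, and the search ends there or earlier. Thus $\|s^k\|>\ell/2$, and (6) gives (8). Summing (8) over $k$ and using $f\ge0$ completes the proof. □

This proves the main theorem of [1]. Theorem 2 of [1] is contained in the statement above. Theorem 4 of [1] follows, with $c=2L$ in its notation, from $\|s^k\|>\ell/2$.

For completeness we record two consequences. As in [1], a point $x^*$ is *critical* if $f_i(x^*)=f(x^*)$ and $\nabla f_i(x^*)=0$ for some $i$.

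**Theorem 3.** *If $\varepsilon>0$, Algorithm GN stops after at most $4Lf(x^0)/(\gamma\theta^2\varepsilon^2)$ completed iterations. If a run is infinite and its angles are kept in $[0,2\pi]$, then it is bounded and all its limit points are critical.*

*Proof.* Each completed iteration has $\|g^k\|\ge\|g^k\|_\infty>\varepsilon$, so the first claim follows from (8).

Since $f(x^k)\le f(x^0)$, some atom $a^k+P_j(\alpha^k)$ lies within $\sqrt{f(x^0)}$ of $B$. The functions $P_j$ are bounded, so $\{a^k\}$ is bounded. If a subsequence converges to $x^*$, some index $i$ is chosen infinitely often along it. Continuity and (1) give $f_i(x^*)=f(x^*)$ and $\nabla f_i(x^*)=0$. □

## 4 Illustrative Examples

These examples are not used in the proofs. In all of them $\varepsilon=0$. In the first two, $n_A=n_{guess}=1$, $n_{ax}=0$ and $e=(1,0,0)$.

### 4.1 The Update Must Retain the Decrease

Let $A_1=0$ and $B=(e,2e)$, so that $f_1=\|a-e\|^2$ and $f_2=\|a-2e\|^2$. At $x=0$ the minimum is $f_1(x)=1$. There $g=(0,-2e)$, and (4) gives $d=(0,e)$ for every $\tau>0$.

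Take $t_{inic}=2$ and $\gamma\le1/4$. Rule a accepts $s=2d$, because $f(x+s)=0\le1-4\gamma$. But $f_1(x+s)=1=f(x)$. So (7) allows the constant sequence $x^k=0$, along which $\|g^k\|=2$. Condition (6) excludes this sequence, and so does the implementation described in [1].

### 4.2 The Gradients Need Not Be Globally Lipschitz

Let $A_1=e$, and let $B$ consist of the origin. For $\alpha_1=\alpha_2=0$ and $a=\lambda e$,

$$f_1=1+\lambda^2+2\lambda\cos\alpha_3 .$$

The second derivative with respect to $\alpha_3$ is unbounded as $\lambda\to\infty$. Thus (9) cannot be obtained from a global Lipschitz constant for $\nabla f_i$. It holds for all $s$ because the size of the residual enters only at the base point.

### 4.3 The Proof Does Not Rely on Bounded Iterates

The proof of Theorem 2 uses only (2) and (3), so it applies to any smooth residuals with these properties. Take $n=m=1$ and $F_1(x)=\pi/2-\arctan x$, for which (3) holds with $K=1$. The derivative of $f_1$ never vanishes, so every run is infinite, and (1) forces $|x^k|\to\infty$. The argument therefore remains valid for a sequence with no limit points.

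## 5 Concluding Remarks

The global convergence of Algorithm GN rests on one geometric fact: the positions of the atoms have bounded first and second derivatives with respect to the parameters of the movement. Given this fact, the expansion (9) shows that the line search ends and that it gains a fixed multiple of the squared gradient norm.

The resulting iteration bound depends on the structure $B$ and on $n_{guess}$ only through $f(x^0)$, and the number of correspondences does not appear in it. Theorem 2 also holds, with the same proof, for any other family of movements whose first and second derivatives are bounded. Like the original theorem, it concerns criticality and does not guarantee a globally optimal alignment.
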